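# Local Stabilization of Nash Equilibria by Routing Weights in Aggregative Games on Directed Communication Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the distributed method of Arefizadeh and Nedić, the aggregate decision is routed to each player through a separate absorbing weight matrix. We ask which Nash equilibria can be made locally exponentially stable by choosing these matrices. We consider regular equilibria at which each cost has positive curvature in the player's own decision, and constant stepsizes for which each player alone would be stable. For scalar decisions, an equilibrium can be stabilized if and only if its index is +1. This can be done on the complete graph with at most one relay node, which is sometimes necessary, and on any strongly connected digraph whose nodes may keep internal buffers. The stabilizable equilibria include saddles that are unstable under full-information gradient play for all stepsizes. For vector decisions the index is not enough. It suffices that the interactions can be switched on monotonically without making the Jacobian singular, and this is also necessary when each player's own Hessian is a multiple of the identity.

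**Index Terms—** aggregative games; Nash equilibrium seeking; directed communication networks; equilibrium index

## I. Introduction

The cost of a player in an aggregative game depends on its own decision and on the sum of all decisions. When the sum cannot be observed, the players estimate it over a network. The work in [2] does so with doubly stochastic weights, and [3], [4] develop asynchronous and constant-stepsize schemes. The work in [1] treats directed graphs by giving each player $j$ its own column-stochastic matrix $W_j$, in which $j$ is absorbing.

These studies assume a monotone game and treat the estimation error as a perturbation of gradient play. The work in [5] replaces monotonicity by diagonal dominance. For continuous best-response dynamics with full information, [6] covers nonmonotone scalar aggregative games whose best-response slopes are, among other conditions, at least $-1$.

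The matrices of [1] have a freedom that the analysis there does not use. A player sees a weighted average of each opponent's past decisions, and the delay distribution can differ for every ordered pair of players. This raises the following question: *can the weights alone make the method converge to an equilibrium that is unstable under full information, and if so, to which ones?*

Several earlier results bear on this question. The work in [7] characterizes the linear systems that are stable for *all* off-diagonal delays, whereas we ask for stability under *some* delays. Distributed delays are known to stabilize certain coupled oscillators [8]. A negative index is a classical obstruction, both for delayed feedback [9] and for game dynamics [10]. Separated time scales were used to stabilize matrices by diagonal scaling in [11], [12], and we borrow that idea. The closest positive result for games is [13], where each player adds a linear filter to gradient play in order to stabilize an isolated completely mixed equilibrium of a finite game with pairwise interactions. Those filters can anticipate and can be internally unstable. Here the update rule is fixed, and the network can only make information older.

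We answer the question for regular equilibria with positive own curvatures. Theorem 1 gives a path criterion for stabilizability, which is exact when the own Hessians are multiples of the identity. Theorem 2 shows that, for scalar decisions, the index is the only obstruction. In contrast, tuning the stepsizes under full information fails as soon as two players have best-response slopes below $-1$. Such equilibria violate the conditions quoted above from [1]–[6]. To our knowledge, neither theorem has appeared before. The results are local, and the weights depend on the target equilibrium.

Organization of the paper: Section II sets up the model. Section III constructs the weights, proves the characterizations, and gives examples. Section IV lists open questions.

## II. Formulations and Notations

Each node $i$ of a strongly connected digraph $G$ chooses $x_i$ from a closed convex set $K_i\subseteq\mathbb R^n$ and has cost $f_i(x_i,\bar x)$, where $\bar x=\sum_i x_i$. Let $F_i(x_i,\bar x)$ be the gradient of $x_i\mapsto f_i(x_i,x_i+\bar x_{-i})$. A node for which $K_i$ is a singleton is called a *relay*. Adding a relay with $K_i=\{0\}$ does not change the game.

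With constant stepsizes $\alpha_i>0$, the method of [1] reads

$$
\begin{aligned}
\hat v_j^{i,k}&=\sum_l [W_j]_{il}\,v_j^{l,k},\\
x_i^{k+1}&=\Pi_{K_i}\big[x_i^k-\alpha_iF_i(x_i^k,\hat v_i^{i,k})\big],\\
v_j^{i,k+1}&=\hat v_j^{i,k}+x_i^{k+1}-x_i^k,
\end{aligned}\tag{1}
$$

with $v_j^{i,0}=x_i^0$. We call $\{W_j\}$ a *routing* if each $W_j$ is column-stochastic, is supported on the edges and self-loops of $G$, satisfies $W_je_j=e_j$, and has a path of positive weights from every node to $j$. Full-information gradient play is the routing $W_j=e_j\mathbf 1^T$ on the complete graph.

Fix a Nash equilibrium $x^*$. When $n=1$, we allow nodes at an endpoint of $K_i$ with $F_i(x_i^*,\bar x^*)\ne0$. Near the equilibrium, such a node returns to its endpoint in one step and stays there, so we count it as a relay. From now on, the *players* $1,\dots,N$ are the nodes that are not relays. The case $N\le1$ is trivial, so let $N\geq2$.

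At $(x_j^*,\bar x^*)$, put

$$B_j=\partial_2F_j,\qquad D_j=\partial_1F_j+\partial_2F_j .$$

Thus $D_j$ is the Hessian of player $j$'s cost in its own decision. For an $N\times N$ matrix $\Gamma$ with zero diagonal, let $J(\Gamma)$ have diagonal blocks $D_j$ and off-diagonal blocks $\Gamma_{jl}B_j$. With $E=\mathbf 1\mathbf 1^T-I$, the matrix $J(E)$ is the Jacobian of the players' pseudo-gradient.

**Assumption 1.** *The maps $F_i$ are continuously differentiable near $(x_i^*,\bar x^*)$. For every player $j$, the point $x_j^*$ is interior to $K_j$ and $D_j\succ0$. The equilibrium is regular, i.e., $\det J(E)\ne0$.*

The *index* of $x^*$ is the sign of $\det J(E)$.

**Assumption 2.** *For every player $j$, $0<\alpha_j<2/\lambda_{\max}(D_j)$.*

Let $Q_j$ be $W_j$ with row and column $j$ deleted. Its spectral radius is less than one. Let $u_j^k=(v_j^{i,k})_{i\neq j}$, on which $Q_j$ acts blockwise. Column stochasticity gives $\sum_iv_j^{i,k}=\bar x^k$, as in Lemma 2 of [1]. Hence

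$$
\hat v_j^{j,k}=\bar x^k-\mathbf 1^TQ_ju_j^k,\qquad u_j^{k+1}=Q_ju_j^k+(x^{k+1}-x^k)_{-j}.\tag{2}
$$

The arrays $u_j$ addressed to relays are stable filters that do not feed back, so we omit them. The method is then an iteration in $(x,u)$ with fixed point $(x^*,0)$. Let $A$ be its Jacobian there.

A routing *stabilizes* $x^*$ if $A$ has spectral radius less than one. The iterates then converge linearly from all nearby states. We call $x^*$ *unstable* if $A$ has an eigenvalue of modulus greater than one.

The work in [1] also requires positive weights on all edges, apart from those leaving $j$ in $W_j$. Since $A$ depends continuously on the weights, every stabilizing routing can be perturbed to meet this requirement.

## III. Proposed Weights and Their Convergence

Consider the Markov chain that moves from $l$ to $i$ with probability $[W_j]_{il}$. Let $\tau_{jl}\ge1$ be its hitting time of $j$ from $l\neq j$, and put

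$$g_{jl}(z)=\mathbb E\,z^{1-\tau_{jl}},\qquad |z|\ge1.$$

Then $|g_{jl}|\le1$ and $g_{jl}(1)=1$, and $g_{jl}$ is nonincreasing on $[1,\infty)$. Define the block matrix $\chi(z)$, indexed by the players, by

$$
\chi_{jj}(z)=(z-1)I+\alpha_jD_j,\qquad \chi_{jl}(z)=\alpha_jg_{jl}(z)B_j\quad(l\ne j).
$$

**Lemma 1.** *Let Assumption 1 hold. A number $z$ with $|z|\geq1$ is an eigenvalue of $A$ if and only if $\chi(z)$ is singular.*

*Proof.* Since $\mathbf 1^TQ_j^me_l=\mathbb P(\tau_{jl}>m)$, we have

$$
1-(z-1)\mathbf 1^TQ_j(zI-Q_j)^{-1}e_l=1-(z-1)\sum_{m\ge1}\mathbb P(\tau_{jl}>m)z^{-m}=g_{jl}(z).
$$

For a vector $(\xi,u)$, the $u$-part of the eigenvalue equation is equivalent, by (2), to

$$u_j=(z-1)\sum_{l\ne j}(zI-Q_j)^{-1}e_l\otimes\xi_l.$$

In particular, an eigenvector has $\xi\ne0$. The corresponding perturbation of $\hat v_j^j$ is $\xi_j+\sum_{l\ne j}g_{jl}(z)\xi_l$. Substituting this in the linearized decision update gives $\chi(z)\xi=0$. The steps are reversible. □

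Our weights switch the interactions on in stages, each much slower than the one before. Let $\mathbb D=\{\zeta\in\mathbb C:|\zeta-\frac12|\le\frac12\}$. A *schedule* is an entrywise nondecreasing sequence $0=\Gamma^0\le\dots\le\Gamma^m=E$ such that, with

$$\Gamma^r(\zeta)=\Gamma^{r-1}+\zeta(\Gamma^r-\Gamma^{r-1}),$$

the matrix $J(\Gamma^r(\zeta))$ is nonsingular for all $r=1,\dots,m$ and $\zeta\in\mathbb D$.

For $0<\epsilon<1$, a node that passes on a fraction $\epsilon^r$ of its content per round holds the chain for a geometric time $T_r\geq1$, with

$$h_r(z):=\mathbb E\,z^{-T_r}=\frac{\epsilon^r}{z-1+\epsilon^r}.$$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and fix a schedule. Suppose that a family of routings, indexed by $\epsilon$, satisfies*

$$g_{jl}(z)=\kappa_{jl}(z)\,P_{jl}\big(h_1(z),\dots,h_m(z)\big),$$

*where $\kappa_{jl}$ and $P_{jl}$ do not depend on $\epsilon$ and have the following properties:*

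*(i) $\kappa_{jl}$ is continuous on $|z|\ge1$, and $\kappa_{jl}(1)=1$.*

*(ii) $P_{jl}$ is a polynomial, and $P_{jl}(1,\dots,1,\zeta,0,\dots,0)=\Gamma^r_{jl}(\zeta)$ when $\zeta$ is in position $r$.*

*Then these routings stabilize $x^*$ for all sufficiently small $\epsilon$.*

*Proof.* Otherwise, by Lemma 1, there are $\epsilon\to0$ and points $z=z_\epsilon$ with $|z|\geq1$ at which $\chi$ is singular. These points are bounded because $|g_{jl}|\le1$. Pass to a subsequence along which $z\to z_0$ and each $s_r=(z-1)/\epsilon^r$ converges in $\mathbb C\cup\{\infty\}$. Note that $h_r=1/(1+s_r)$.

If $z_0\ne1$, then every $h_r$ tends to zero. Thus $\chi$ tends to the block-diagonal matrix with blocks $(z_0-1)I+\alpha_jD_j$. This matrix is nonsingular, because the eigenvalues of $I-\alpha_jD_j$ lie in $(-1,1)$.

Suppose $z_0=1$. If $s_1\to\infty$, then every $h_r$ tends to zero, and we set $r=1$ and $\zeta=0$. Otherwise, let $r$ be the largest index for which $s_r$ has a finite limit $\sigma$. Then $h_i\to1$ for $i<r$, and $h_i\to0$ for $i>r$. The inequality $|z|\ge1$ gives

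$$2\operatorname{Re}s_r\ge-|s_r|\,|z-1|,$$

so $\operatorname{Re}\sigma\ge0$ and $h_r\to\zeta:=1/(1+\sigma)\in\mathbb D$. In both cases $\chi$ tends to $\operatorname{diag}(\alpha_jI)\,J(\Gamma^r(\zeta))$, which is nonsingular.

Since a limit of singular matrices is singular, we have a contradiction. □

To work on an arbitrary digraph $G$, we give its nodes internal buffers. The graph $G^{(m)}$ is obtained by attaching relays $(l,1),\dots,(l,m)$ and $l'$ to each node $l$, with edges

$$l\to(l,r)\to l'\to l,$$

and replacing each edge $l\to i$ of $G$ by $l'\to i'$. It is strongly connected. Node $l$ can emulate its own relays, so messages travel only along the edges of $G$.

A *regular path* is a continuous, entrywise nondecreasing map $t\mapsto\Gamma(t)$ on $[0,1]$, with $\Gamma(0)=0$ and $\Gamma(1)=E$, along which $J(\Gamma(t))$ is nonsingular. It resembles the homotopy in Harsanyi's tracing procedure [14], but it has one parameter for each ordered pair of players, and the point $x^*$ is held fixed.

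**Theorem 1.** *Let Assumption 1 hold.*

*(a) Suppose a regular path exists. Then there is an $m$ such that, for every strongly connected $G$ and all stepsizes satisfying Assumption 2, some routing on $G^{(m)}$ stabilizes $x^*$.*

*(b) Suppose no regular path exists and each $D_j$ is a multiple of the identity. Then $x^*$ is unstable for every graph, every routing, and all positive stepsizes.*

*Proof.* (a) By compactness, $\|J(\Gamma(t))^{-1}\|\le L$ for some $L$. Choose points $\Gamma^0,\dots,\Gamma^m$ along the path with $\|J(\Gamma^r)-J(\Gamma^{r-1})\|<1/L$. Since $J$ is affine and $|\zeta|\le1$ on $\mathbb D$, these points form a schedule.

For destination $j$, each player $l\ne j$ sends the fraction $\Gamma^r_{jl}-\Gamma^{r-1}_{jl}$ of its content to $(l,r)$. The relays of $G$ send everything to their first buffer. Each buffer $(l,r)$ passes the fraction $\epsilon^r$ to $l'$ and keeps the rest. The primed nodes forward along shortest paths to $j'$, which delivers to $j$. Then

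$$
g_{jl}(z)=z^{-1-\operatorname{dist}_G(l,j)}\sum_{r=1}^m(\Gamma^r_{jl}-\Gamma^{r-1}_{jl})\,h_r(z),
$$

and Lemma 2 applies.

(b) Write $D_j=d_jI$. For real $z\geq1$, dividing block row $j$ of $\chi(z)$ by $\alpha_j+(z-1)/d_j$ gives $J(\Gamma)$ with

$$
\Gamma_{jl}=\frac{g_{jl}(z)}{1+(z-1)/(\alpha_jd_j)}.
$$

As a function of $t=1/z$, this is a continuous nondecreasing path from $0$ to $E$. It is not regular, so $\chi(z)$ is singular for some real $z\ge1$. Assumption 1 excludes $z=1$, and Lemma 1 finishes the proof. □

We now take $n=1$ and show that a positive index always yields a schedule. Let $\theta_j=B_j/D_j$, so that $-\theta_j$ is the slope of player $j$'s best response. We call $j$ *steep* if $\theta_j>1$. Up to positive row factors, $J(\Gamma)$ equals

$$M(\Gamma)=I+\operatorname{diag}(\theta)\,\Gamma.$$

For a set $S$ of players, let $\pi(S)=\prod_{j\in S}(1-\theta_j)$, and let $\delta(S)$ be the principal minor of $M(E)$ on $S$. Since $M(E)=\operatorname{diag}(1-\theta)+\theta\mathbf 1^T$,

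$$
\delta(S)=
\begin{cases}
\pi(S\setminus\{j\}) & \text{if }\theta_j=1\text{ for some }j\in S,\\[2pt]
\pi(S)\big(1+\sum_{j\in S}\gamma_j\big)&\text{otherwise,}
\end{cases}
\qquad \gamma_j=\frac{\theta_j}{1-\theta_j}.\tag{3}
$$

We have $\gamma_j>0$ if $0<\theta_j<1$, $\gamma_j\le0$ if $\theta_j\le0$, and $\gamma_j<-1$ if $j$ is steep.

**Lemma 3.** *Let $n=1$, let Assumption 1 hold, and let the index be $+1$. The players can be ordered and split into consecutive groups so that $\delta>0$ on every initial union of groups, and each group is of one of these types:*

*(A) a single player;*

*(B) two steep players, preceded by a set $S$ with $\pi(S)\geq0$;*

*(C) the set of all steep players, which comes first and has odd size $q\ge3$.*

*Proof.* By regularity, at most one player has $\theta_j=1$.

Suppose the number of steep players is even. List first the players with $0<\theta_j\le1$, starting with the one that has $\theta_j=1$ if there is one. Then list the steep players in pairs, and finally the players with $\theta_j\le0$. Every initial union has $\pi\ge0$. If some $\theta_j=1$, the first case of (3) gives $\delta>0$. Otherwise $\pi>0$, and $1+\sum\gamma_j$ first increases from $1$ and then decreases to its final value. That value is positive because the index is $+1$, so all intermediate values are positive.

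Suppose the number of steep players is odd. Then no $\theta_j$ equals $1$, since (3) would give a negative index. List the steep players as one group, then the players with $\theta_j\le0$, and then the rest. Every nonempty initial union has $\pi<0$. The quantity $1+\sum\gamma_j$ is negative after the first group. It then decreases, and finally increases to its last value, which is negative because the index is $+1$. Hence $\delta>0$ throughout. □

**Lemma 4.** *Under the hypotheses of Lemma 3, and in the order given there, there is a schedule in which every off-diagonal entry goes from $0$ to $1$ in a single stage, with one exception. If there is a group of type (C), then for each $j=2,\dots,q$ the entries $(j,l)$ with $l<j$ go to $1/\theta_j$ at a stage $r_j$, and to $1$ at a later stage $r_j'$.*

*Proof.* Stage 1 switches on all entries above the diagonal. During this stage $\det M=1$ for every $\zeta$.

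We then treat the groups in order, switching on the entries below the diagonal in their rows. Let $S'$ be the union of the current group and the earlier ones. The rows outside $S'$ still vanish below the diagonal, so $\det M$ equals the principal minor of $M$ on $S'$.

Each of the remaining stages changes $M$ by a matrix of rank at most one. The determinant during such a stage is therefore an affine function of $\zeta$ with real coefficients. If it is positive at $0$ and $1$, it has no zero in $\mathbb D$, because $\mathbb D\cap\mathbb R=[0,1]$. It thus suffices to check positivity at the end of each stage.

*Type (A).* Complete the row in one stage. The determinant becomes $\delta(S')>0$.

*Type (B).* Let the players be $i$ and $i+1$, and let $S=\{1,\dots,i-1\}$. First switch on the entries of both rows in the columns $S$. Then switch on the entry $(i+1,i)$, after which the determinant is $\delta(S')>0$.

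To find the value between these two stages, consider the submatrix with rows $S\cup\{i\}$ and columns $S\cup\{i+1\}$. Its last row is $\theta_i\mathbf 1^T$. Subtracting $\theta_l\mathbf 1^T$ from each row $l\in S$ shows that its determinant is $\theta_i\pi(S)$. The cofactor of the entry $(i+1,i)$ is therefore $-\theta_i\pi(S)$, and the intermediate determinant is

$$\delta(S')+\theta_i\theta_{i+1}\pi(S)>0.$$

*Type (C).* Give all entries below the diagonal in row $j$ of $M$ a common value $t_j\in[0,\theta_j]$, for $j=2,\dots,q$. In the leading $q\times q$ block, replace column $l$ by the difference of columns $l$ and $l+1$, successively for $l=1,\dots,q-1$. The new column $l$ has $1-\theta_l$ in row $l$, has $t_{l+1}-1$ in row $l+1$, and is zero elsewhere. Expansion along the last column gives

$$
\det M=\sum_{j=1}^{q}\beta_j\prod_{l<j}(1-\theta_l)\prod_{j<l\le q}(1-t_l),\tag{4}
$$

where $\beta_j=\theta_j$ for $j<q$, and $\beta_q=1$.

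Raise $t_q,t_{q-1},\dots,t_2$ from $0$ to $1$, one per stage and in this order. Once $t_q=1$, only the term $j=q$ in (4) survives. It equals $\prod_{l<q}(1-\theta_l)$, which is positive because $q-1$ is even.

Next raise each $t_j$ from $1$ to $\theta_j$, again one per stage. Now every term of (4) is a positive number times $q-1$ nonpositive factors. All terms are therefore nonnegative, and the last is positive. □

We can now state the main result.

**Theorem 2.** *Let $n=1$ and let Assumption 1 hold.*

*(a) If the index is $-1$, then $x^*$ is unstable for every graph, every routing, and all positive stepsizes.*

*(b) If the index is $+1$ and Assumption 2 holds, then for every strongly connected $G$, some routing on $G^{(m)}$ with $m\le2N$ stabilizes $x^*$.*

*(c) If, in addition to the hypotheses of (b), $G$ is complete and contains a relay or a player that is not steep, then some routing on $G$ itself stabilizes $x^*$.*

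*Proof.* (a) We have $\det\chi(1)<0$, while $\det\chi(z)>0$ for large real $z$. Lemma 1 gives a real eigenvalue greater than one.

(b) The schedule of Lemma 4 has at most $2N$ stages. Use it in the construction in the proof of Theorem 1(a).

(c) Fix a destination $j$. If the entry $(j,l)$ is switched on in a single stage $r$, node $l$ sends the fraction $\epsilon^r$ to $j$ and keeps the rest. Then $g_{jl}=zh_r$.

The exceptional entries of Lemma 4 need a helper node $o$. We take a relay if there is one, and player $q+1$ otherwise. For $l<j\le q$, node $l$ sends $\epsilon^{r_j}/\theta_j$ to $j$, sends $\epsilon^{r_j}(1-1/\theta_j)$ to $o$, and keeps the rest. In $W_j$, the helper sends $\epsilon^{r_j'}$ to $j$ and keeps the rest. Then

$$
g_{jl}=z\,h_{r_j}\Big(\frac1{\theta_j}+\Big(1-\frac1{\theta_j}\Big)h_{r_j'}\Big).
$$

All other relays send everything directly to $j$.

If $o=q+1$, this choice forces $g_{j,q+1}=zh_{r_j'}$ for $2\le j\le q$. We accordingly postpone the entry $(j,q+1)$ from stage 1 to stage $r_j'$. No determinant changes, since $\det M$ equals its leading $q\times q$ minor until the first group is complete. In every case Lemma 2 applies, with $\kappa_{jl}(z)=z$. □

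Suppose the sets $K_i$ are compact intervals, the costs are convex in the players' own decisions and continuously differentiable, and all equilibria satisfy Assumption 1. Their indices then sum to $+1$, by the Lefschetz–Hopf formula for the projected gradient map. So more than half of the equilibria can be stabilized, each by its own routing.

The next result shows that the proviso in Theorem 2(c) cannot be dropped.

**Proposition 1.** *For every odd $N\ge3$ there is $\theta_0>1$ with the following property. Let $n=1$, $D_j=1$, and $B_j=\theta\in(1,\theta_0)$ for all $j$. Then the index is $+1$, but $x^*$ is unstable for every routing without relays and all stepsizes satisfying Assumption 2.*

*Proof.* The determinant is $(1-\theta)^{N-1}(1+(N-1)\theta)>0$. If the remaining claim fails, there is a sequence $\theta\downarrow1$ with routings and stepsizes for which $x^*$ is not unstable. Put

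$$
\eta=1-\frac1\theta,\qquad H_{jj}=-\frac1{\theta\alpha_j},\qquad H_{jl}=\mathbb E\tau_{jl}-1\quad(l\ne j),
$$

and let $L=\max_{j,l}|H_{jl}|\ge1/(2\theta)$. Along a subsequence, $H/L\to\bar H\ne0$. The limit is nonpositive on the diagonal and nonnegative elsewhere.

Every node is a player, so the Markov property gives $\mathbb E(\tau_{jl}-i)^+\le(L+1)\,\mathbb P(\tau_{jl}>i)$. Summing over $i\geq1$ yields $\mathbb E[\tau_{jl}(\tau_{jl}-1)/2]\le L(L+1)$. For $|z|\ge1$ and integers $p\ge0$, we also have

$$|1-z^{-p}-p(z-1)|\le|z-1|^2\,p(p+1)/2.$$

Hence

$$|g_{jl}(z)-1+(z-1)H_{jl}|\le L(L+1)\,|z-1|^2 .$$

Set $z=1+\eta\sigma/L$ with $\operatorname{Re}\sigma>0$, so that $|z|>1$. Dividing row $j$ of $\chi(z)$ by $\alpha_j\theta$ gives

$$\mathbf 1\mathbf 1^T-\eta\big(I+\sigma H/L+O(\eta)\big),$$

locally uniformly in $\sigma$. Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$. The determinant of this matrix, divided by $N(-\eta)^{N-1}$, converges locally uniformly to $\det(I+\sigma V^T\bar HV)$. Moreover,

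$$
\operatorname{tr}V^T\bar HV=\Big(1-\frac1N\Big)\sum_j\bar H_{jj}-\frac1N\sum_{j\ne l}\bar H_{jl}<0 .
$$

So $V^T\bar HV$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu<0$. The limit is a nonzero polynomial that vanishes at $\sigma=-1/\mu$, which has positive real part. By Hurwitz's theorem, $\det\chi$ eventually has a zero with $|z|>1$, a contradiction. □

It is also essential that the delays depend on the *pair* of players. Call a routing *separable* if $g_{jl}=a_jb_l$, where $a_j$ and $b_l$ are continuous, positive, and nonincreasing on $[1,\infty)$, with $a_j(1)=b_l(1)=1$. Examples are full information, and collection by a central relay with one upload delay and one download delay per player.

**Proposition 2.** *Let $n=1$ and let Assumption 1 hold.*

*(a) If at least two players are steep, then $x^*$ is unstable for every separable routing and all positive stepsizes.*

*(b) Full-information gradient play stabilizes $x^*$ for some positive stepsizes if and only if the index is $+1$ and at most one player is steep.*

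*Proof.* (a) For real $z\geq1$, put

$$\vartheta_j(z)=\frac{\theta_j\,a_j(z)\,b_j(z)}{1+(z-1)/(\alpha_jD_j)}.$$

Row scaling and conjugation by $\operatorname{diag}(b_l)$ show that $\det\chi(z)$ is a positive multiple of $\det(I+\operatorname{diag}(\vartheta(z))E)$. For each steep $j$, the function $\vartheta_j$ decreases strictly to zero and equals $1$ at a single point $z_j>1$.

Let $z_i\ge z_j$ be the two largest of these points, with $i\neq j$. At $z_j$ we have $\vartheta_j=1$, $\vartheta_i\ge1$, and $\vartheta_l\le1$ for all other $l$. By (3), $\det\chi(z_j)\le0$. Hence $\det\chi$ has a real zero $z\geq z_j>1$.

(b) Necessity follows from (a) and Theorem 2(a). For sufficiency, Lemma 3 produces only groups of type (A), so $J(E)$ has positive leading principal minors in that order. By [11], [12], any real matrix with this property has positive real eigenvalues after multiplication by a suitable positive diagonal matrix. A small multiple of that diagonal matrix gives the stepsizes. □

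**Example 1.** Let $K_j=[-1,1]$ and $f_j=\frac12x_j^2+3x_j(\bar x-x_j)$. This is a potential game with $\theta_j=3$.

With three players, the origin is a saddle of the potential, with Hessian eigenvalues $7,-2,-2$. Take $\alpha_j=1$. In $W_j$, let each node $l>j$ send everything to $j$, and let each node $l<j$ send $0.01$ to $j$ and keep $0.99$. For $|z|\geq1$, the equation $\det\chi(z)=0$ becomes

$$z^2(z-0.99)^2-0.27(z-1)^2+0.0027=0.$$

Its roots have moduli of about $0.993$, $0.993$, $0.52$, and $0.52$. The saddle is therefore attracting.

Now let the game have $\nu$ players. Suppose that $k$ of them are interior, $p_+$ play $1$, and $p_-$ play $-1$. The equilibrium conditions require the interior players to play $(p_--p_+)/(k-\frac23)$, and this number must have modulus less than one. Each such pattern gives a regular equilibrium. By the law of large numbers, there are $(1-o(1))3^\nu$ equilibria. Those with $k$ odd or $k=0$ have index $+1$, so $(\frac12+o(1))3^\nu$ of them can be stabilized by routing. Full information can stabilize only those with $k\le1$, of which there are at most $(\nu+2)2^{\nu-1}$.

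**Example 2.** Let $N=n=2$, let the $K_j$ be unit discs, and let $f_j=\frac12\|x_j\|^2+x_j^TB_j(\bar x-x_j)$. At the origin,

$$\det J(\Gamma)=\det(I-\Gamma_{12}\Gamma_{21}B_1B_2).$$

By Theorem 1, the origin, when regular, can be stabilized exactly when $B_1B_2$ has no eigenvalue in $[1,\infty)$. For $B_1B_2=\operatorname{diag}(2,3)$, the index is $+1$ but no routing works. Thus Theorem 2 does not extend to $n=2$.

For $B_1=B_2=\begin{pmatrix}2&-1\\1&2\end{pmatrix}$, the composed best responses rotate every nonzero vector, so the origin is the only equilibrium. It can be stabilized, since $B_1B_2$ has eigenvalues $3\pm4i$. Under full information, one eigenvalue $z$ of $A$ is given by

$$z-1=-\frac{\alpha_1+\alpha_2}2+\sqrt{\frac{(\alpha_1-\alpha_2)^2}4+(3+4i)\alpha_1\alpha_2}\,.$$

Since $\operatorname{Re}\sqrt w\ge\sqrt{\operatorname{Re}w}$ when $\operatorname{Re}w\geq0$, we have $\operatorname{Re}z>1$ for all positive stepsizes.

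**Remark.** *Stability refers to the whole state $(x,u)$, and the initialization in (1) does not make $u$ small. By (2), it suffices to start near $x^*$ and hold the decisions fixed for a finite number of initial rounds. If $K_j=\mathbb R^n$ for all players and the $F_j$ are affine, the iteration is affine, and a stabilizing routing gives convergence from every initial state. The holding times in our construction reach $\epsilon^{-m}$, so convergence can be slow.*

## IV. Conclusions and Future Work

The destination-dependent weights of [1] affect which equilibria the method can reach once the stepsizes are constant. For scalar decisions, and under Assumptions 1 and 2, they can stabilize exactly the equilibria of index $+1$, provided that buffers or a complete graph with one relay are available. For vector decisions with isotropic own Hessians, the exact condition is the existence of a regular path.

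Three questions remain open: which sparse graphs suffice without buffers, what the best rates and basins of attraction are, and what the exact criterion is for general own Hessians.
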